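# Shallow Flow Plans for λ-Edge-Connected Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In connected facility location we open facilities, assign clients to them, and buy a core network that joins the open facilities. Suppose that the core must contain λ edge-disjoint paths between every two open facilities. How does the best achievable approximation ratio grow with λ?

We show that the growth is polylogarithmic in λ and independent of the input size n, provided quasi-polynomial time is allowed. For general undirected graphs we give an $O(\log^{16}\lambda)$-approximation in time $n^{O(\log^6\lambda)}$. For every fixed $\varepsilon>0$ we also give an $O(\lambda^\varepsilon)$-approximation in polynomial time. Both algorithms are deterministic, buy each edge at most once, and provide all λ paths. A ratio of $\log^{2-\varepsilon}\lambda$ is impossible, even in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$.

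The main tool is a structure theorem: every highly edge-connected network can be replaced by a shallow tree of minimum-cost flows of comparable total cost.

## 1 Introduction

Many networks have a core, which must survive failures, and an access layer, which need not. Gupta, Krishnaswamy and Ravi [14] modeled this by the two-edge-connected facility location problem. We study its extension to an arbitrary connectivity $\lambda\ge2$, which we call λ-CFL.

The input is an undirected graph $G=(V,E)$ with edge costs $c$, opening costs $f$, clients $j\in V$ with weights $d_j$, and a multiplier $M$, all nonnegative. A solution opens a nonempty set $S\subseteq V$ and buys a subgraph $H$ containing λ edge-disjoint paths between every two vertices of $S$. Its cost is
$$\sum_{v\in S}f(v)+M\,c(H)+\sum_j d_j\operatorname{dist}_G(j,S).$$

For $\lambda=2$, an $\tilde O(\log n)$-approximation is given in [14]. That algorithm embeds the graph into a random spanning tree and protects each tree edge with a fundamental cycle. The embedding brings in the dependence on $n$, and the cycles give only a second path. We know of no published approximation for $\lambda\ge3$ in general graphs.

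*What should replace the tree when λ is large?* Our answer is a *plan*: a rooted tree labeled by vertices, in which each label sends λ edge-disjoint paths to the set of labels above it. Every node pays for its own paths, so the cost of a plan is additive. Its depth bounds the number of vertices that an algorithm must remember at once.

Letting the paths end at several ancestors is essential. On a cycle with $N$ vertices, joining each vertex to a single other vertex by two paths costs about $N$ times the optimum. Joining the midpoint of each arc to the two ends of the arc costs only $O(\log N)$ times the optimum.

Section 2 develops the dual potentials that we use to analyze plans. In Section 3 we prove that every network that λ-edge-connects $N$ terminals has a plan whose depth and cost overhead are polylogarithmic in $N\lambda$. It also has a plan of constant depth with overhead $O((N\lambda)^\varepsilon)$.

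Sections 4 and 5 remove the dependence on $N$ for facility location. After filtering, a fractional solution already pays for all cuts that enclose many client clusters. We show that the remaining requirements can be met in pieces of $O(\lambda^2)$ facilities each. This gives our main result, Theorem 5.1: λ-CFL has an $O(\log^{16}\lambda)$-approximation in time $n^{O(\log^6\lambda)}$, and an $O(\lambda^\varepsilon)$-approximation in polynomial time for every fixed $\varepsilon>0$.

Finally, Section 6 shows that λ-CFL contains the group Steiner problem on trees with $\lambda/4$ groups. Under the complexity assumption in the abstract, the best quasi-polynomial-time ratio is therefore $(\log\lambda)^{\Theta(1)}$. We do not determine the exponent, and we leave open whether a polylogarithmic ratio in λ is possible in polynomial time.

### 1.1 Related Work

**1.1.1 Connected facility location.** With a singly-connected core, constant ratios are known by several methods [18, 13, 25, 9]. Ravi and Salman [24] treat a ring-shaped core in complete metric graphs. For a two-edge-connected core in general graphs, the loss in [14] is that of the spanning tree embedding, which was recently improved to $O(\log n)$ [15].

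**1.1.2 Group connectivity.** Jain [17] gives a 2-approximation when the vertices to be connected are specified. When one vertex must be chosen from each group, [14] gives a polylogarithmic ratio for two paths, and Chalermsook et al. [4] handle more paths in graphs of bounded treewidth. The variant in which the paths may reach different vertices of a group is studied in [5, 7]. It does not produce a single well-connected facility.

**1.1.3 Techniques.** We use filtering [21], region growing [20], thin trees [2], recursive greedy [6], and the round-or-cut method [3, 1]. The improvement step in Section 4 follows Räcke's decomposition [23]. Lee [19] uses related ideas to cut a graph into small pieces with a loss logarithmic in the piece size. Bounding the total cost of joining each terminal to the others is also central to the work of Chuzhoy and Khanna [8].

## 2 Plans and Potentials

Graphs may have parallel edges, and $\partial X$ denotes the set of edges leaving $X$. Sections 2–4 use a connectivity parameter $\Lambda\ge2$, which will later be a multiple of λ. Logarithms are to base 2.

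### 2.1 Plans

Let $\kappa(v,Z)$ be the minimum cost of Λ edge-disjoint paths from a vertex $v$ to a vertex set $Z$. It is zero if $v\in Z$. By integrality, it is also the minimum cost of a fractional flow of value Λ with unit capacities.

**Definition 2.1.** A *plan* is a rooted tree whose nodes are labeled by vertices, with repetitions allowed, and whose root has a designated label $r$. A non-root node with label $v$ costs $\kappa(v,Z)$, where $Z$ is the set of labels of its proper ancestors. The cost of the plan is the sum of these costs.

**Observation 2.1.** *Suppose that each vertex $v_t$ of a sequence has Λ edge-disjoint paths in $H$ to $P\cup\{v_1,\dots,v_{t-1}\}$. Then each $v_t$ has Λ edge-disjoint paths in $H$ to $P$.*

Indeed, given a set that avoids $P$ and meets the sequence, the paths of its earliest vertex all leave it.

We use four known results.

- **(F1)** Suppose $x\in[0,1]^E$ has $x(\partial X)\ge\Lambda$ for every $X$ that contains a terminal but not $r$. Then a subgraph of cost at most $2c(x)$ that Λ-edge-connects the terminals to $r$ can be found in polynomial time [17].

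- **(F2)** If $K$ is Λ-edge-connected and $|S|\ge2$, then $\sum_{v\in S}\kappa(v,S-v)\le2c(K)$. This follows from the Lovász–Cherkassky theorem [22]. That theorem gives a fractional packing of paths between vertices of $S$ in which the paths ending at each $v$ have the value of a minimum cut between $v$ and $S-v$.

- **(F3)** The vertices of a Λ-regular, Λ-edge-connected graph on $N$ vertices have a *thin order*: every set $X$ separates at most $\beta|\partial X|/\Lambda$ consecutive pairs, where $1\le\beta=O(\log N)$. To get one, list a thin spanning tree of [2] in depth-first order.

- **(F4)** Given a rooted tree of depth $D$ with edge costs and groups of nodes, one can find a rooted subtree whose cost per group reached is within $O(D)$ of the minimum. The time is the input size raised to the power $O(D)$ [6].

The next lemma is the usual splitting-off reduction; compare [10].

**Lemma 2.1.** *Let $H$ be a graph in which a set $T$ of at least two terminals is pairwise Λ-edge-connected, and let $g\ge1$ be an integer. There is a $2g\Lambda$-regular, $2g\Lambda$-edge-connected graph $K$ on $T$ with the following properties. Each edge of $K$ represents a walk in $H$ and costs $1/(2g)$ times the cost of that walk. These walks use each edge of $H$ at most $2g$ times in total. In particular, $c(K)\le c(H)$.*

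*Proof.* Replace each edge by $2g$ copies that share its cost equally. All degrees are now even. In such a graph, every non-isolated vertex has two edges that can be split off while preserving the connectivity between all other vertices [22]. Split off the non-terminals completely, discarding loops. Then split at any terminal of degree above $2g\Lambda$ until none remains. If $|T|=2$, delete the surplus edges instead. ∎

### 2.2 Potentials

For a real function φ on the vertices, define its *excess* by
$$\operatorname{ex}(\varphi)=\sum_{e=ab}\big(|\varphi(a)-\varphi(b)|-c(e)\big)^+.$$
The excess is unchanged by negating φ or adding a constant. Each term is convex in $\varphi(a)-\varphi(b)$, so
$$\operatorname{ex}(\max(\varphi,\psi))+\operatorname{ex}(\min(\varphi,\psi))\le\operatorname{ex}(\varphi)+\operatorname{ex}(\psi).\tag{2.1}$$
Taking ψ constant shows that cutting φ into horizontal slices does not increase the total excess.

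Let $Z\ne\emptyset$ and $v\notin Z$. A *$(v,Z)$-potential of height $h$* is a function into $[0,h]$ that equals $h$ at $v$ and vanishes on $Z$. Its value and its top slice of thickness $t\le h$ are
$$\operatorname{val}(\varphi)=\Lambda h-\operatorname{ex}(\varphi),\qquad \operatorname{top}_t\varphi=(\varphi-(h-t))^+.$$
The top slice is a potential of height $t$.

Let $\pi_{v,Z}(h)$ be the largest value of a $(v,Z)$-potential of height $h$. By (2.1) and compactness, there is a pointwise least potential that attains it. We call this potential *canonical*.

Let $a_1\le a_2\le\cdots$ be the marginal costs of successive units of minimum-cost flow from $v$ to $Z$. Flow duality gives
$$\pi_{v,Z}(h)=\Lambda h-\sum_j(h-a_j)^+\le\kappa(v,Z).\tag{2.2}$$
We say that $(v,Z)$ has *slope σ at $h$* if $\pi_{v,Z}(h)-\pi_{v,Z}(h-t)\ge\sigma t$ for all $0\le t\le h$.

**Lemma 2.2.**

*(a) If $0<\kappa(v,Z)<\infty$, there are an integer $\sigma\in[1,\Lambda]$ and an integer power of two $h\le\kappa(v,Z)$ such that $(v,Z)$ has slope σ at $h$ and $\sigma h\ge\kappa(v,Z)/(2+2\ln\Lambda)$.*

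*(b) If $(v,Z)$ has slope σ at $h$, its canonical potential φ of height $h$ satisfies $\operatorname{val}(\operatorname{top}_t\varphi)\ge\sigma t$.*

*Proof.* (a) We have $\kappa(v,Z)=\sum_{j\le\Lambda}a_j$. By the harmonic sum, some $j\le\Lambda$ satisfies $(\Lambda-j+1)a_j\ge\kappa(v,Z)/(1+\ln\Lambda)$. Take $\sigma=\Lambda-j+1$ and $h\in(a_j/2,a_j]$, and apply (2.2).

(b) By slicing, $\operatorname{val}(\varphi)\le\operatorname{val}(\operatorname{top}_t\varphi)+\operatorname{val}(\min(\varphi,h-t))$. The last term is at most $\pi_{v,Z}(h-t)$. ∎

**Lemma 2.3. (Uncrossing)** *Let φ and φ′ be the canonical potentials of height $h$ for $(v,Z)$ and $(v',Z')$.*

*(a) If $v'\in Z$ and $v\in Z'$, then $\varphi+\varphi'\le h$.*

*(b) If $Z\subseteq Z'$ and $\varphi(v')\ge h-\eta$, then $\varphi'\le\varphi+\eta$.*

*(c) Suppose that $(v,Y)$ has slope σ at $2h$, and that its canonical potential Φ of height $2h$ is at most $h$ on $Z$. Then $(v,Z)$ has slope σ at $h$.*

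*Proof.* (a) The functions $\min(\varphi,h-\varphi')$ and $\min(\varphi',h-\varphi)$ are potentials of height $h$ for the two pairs. The second has the same excess as $\max(\varphi,h-\varphi')$. By (2.1) both are optimal. Since φ is least, $\varphi\le h-\varphi'$.

(b) Argue in the same way with $\max(\varphi,\varphi'-\eta)$, which is a $(v,Z)$-potential, and $\min(\varphi+\eta,\varphi')$, which is a $(v',Z')$-potential.

(c) Let ψ be optimal for $(v,Z)$ at height $h-t$. Then $\max(\Phi-h,\psi)$ is a $(v,Z)$-potential of height $h$, and $\min(\Phi,\psi+h)$ is a $(v,Y)$-potential of height $2h-t$. By (2.1),
$$\pi_{v,Z}(h)+\pi_{v,Y}(2h-t)\ge\pi_{v,Y}(2h)+\pi_{v,Z}(h-t).\qquad∎$$

### 2.3 A Packing Lemma

Different potentials may draw their value from the same edges. We now bound this overlap when their supports expand.

**Lemma 2.4. (Packing Lemma)** *Let $K$ be Λ-edge-connected, let $h>0$ and $m\ge1$, and let ω assign weights in $[0,1]$ to the vertices. Suppose that each $v$ with $\omega(v)>0$ has a potential $\varphi_v$ of height $2h$, with $\varphi_v(v)=2h$, such that:*

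1. *$\operatorname{val}(\varphi_v)\ge0$;*
2. *at most $m\Lambda$ edges meet the support of $\varphi_v$;*
3. *every subset $X$ of that support has $|\partial X|\ge\Lambda\,\omega(X)$.*

*Then $\sum_v\omega(v)\operatorname{val}(\operatorname{top}_h\varphi_v)=O(\log(m+1))\,c(K)$.*

*Proof.* Put $s=2\lceil\log(m+1)\rceil$ and $A=8s+16$. We maintain a set $W$ of remaining vertices, initially all of them. While some $\varphi=\varphi_v$ has $\omega(W\cap\{\varphi>h\})\ge A$, we remove a region chosen as follows.

For $0\le i\le s$, let $y_i=h(1-i/s)$ and $X_i=W\cap\{\varphi>y_i\}$. Let $\mathrm{vol}_i$ be $\Lambda h$ plus the sum of $\min(c(e),h)$ over the edges of $K[W]$ that meet $X_i$.

By condition 2, fewer than $s/2$ indices have $\mathrm{vol}_{i+1}>2\,\mathrm{vol}_i$. By condition 1 we have $\operatorname{ex}(\varphi)\le2\Lambda h$, so fewer than $s/2$ of the slices $[y_{i+1},y_i]$ have excess above $4\Lambda h/s$. Fix an index $i$ of neither kind.

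Choose $y$ uniformly from this slice and let $X=W\cap\{\varphi>y\}$. The variation of the slice along an edge $e$ is at most $\min(c(e),h)$ plus its excess on $e$. Hence the expected number of edges between $X$ and $W\setminus X$ is at most $(s/h)\mathrm{vol}_{i+1}+4\Lambda$. For some $y$, this number is therefore at most
$$\frac{2s}{h}\,c_X+(2s+4)\Lambda,$$
where $c_X$ is the cost of the edges of $K[W]$ that meet $X$. Remove this $X$ from $W$.

Let $w$ be the total weight removed when the process stops. There are at most $w/A$ regions, and their costs $c_X$ sum to at most $c(K)$. Every boundary edge of a region was counted when its first endpoint was removed. Condition 3 now gives
$$\Lambda w\le\sum_X|\partial X|\le\frac{4s}{h}\,c(K)+\frac{\Lambda w}{2}.$$
Each top slice has value at most $\Lambda h$, so the removed vertices contribute at most $8s\,c(K)$ to the sum in the lemma.

For the other vertices, form a sample $S$ by taking each $v\in W$ independently with probability $\omega(v)/(2A)$. Call $v\in S$ *isolated* if $\operatorname{top}_h\varphi_v$ vanishes on $S-v$. Since the process has stopped, a sampled vertex is isolated with probability at least $1/2$.

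By (2.2) and (F2), the top slices of the isolated vertices have total positive value at most $2c(K)$. If $|S|=1$, this follows from (2.2) alone. Taking expectations, the vertices of $W$ contribute at most $8A\,c(K)$. ∎

## 3 Shallow Plans

Until Theorem 3.1, let $K$ be Λ-regular and Λ-edge-connected on $N\ge2$ vertices, with $c(K)>0$. Fix a thin order and put $\ell=\log(2N\Lambda)$.

We will repeatedly merge adjacent intervals of the order, keeping a few *portals* in each. A merge succeeds if enough portals can be attached cheaply to the others. The main step is to show that few merges fail.

### 3.1 Few Blocks Are Expensive

**Lemma 3.1.** *There are $b=O(\ell^2)$ and $\Gamma=O(\ell^6)$ with the following property. Let $R_1,\dots,R_p$ be sets, called blocks, that lie in disjoint intervals of the order and have at least $b$ vert each. Suppose that $\kappa(v,R_j-v)\ge\tau$ for every $j$ and every $v\in R_j$. Then $p\tau\le\Gamma c(K)$.*

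*Proof.* We may assume $\tau\ge c(K)/N$.

**Step 1: A common height.** Apply Lemma 2.2(a) to each pair $(v,R_j-v)$. The resulting heights lie between $\tau/(\Lambda(2+2\ln\Lambda))$ and $c(K)$, so they take $O(\ell)$ values.

Let $L=\lfloor\log N\rfloor+1$. For a suitable $b=O(\ell^2)$, each block has $L+2$ members with the same height. Fix such a subset and call it the *kernel* of the block. Keep a family $\mathcal R_0$ of $\Omega(p/\ell)$ kernels that share a height $2h$. For all their members, $(v,R_j-v)$ has slope σ at $2h$, for a common real σ with $\sigma h=\Omega(\tau/\ell)$.

Let $\Phi_v$ be the canonical potential of $(v,R_j-v)$ at height $2h$. By Lemma 2.3(a), the sets $\{\Phi_v>h\}$ are disjoint as $v$ ranges over a kernel.

Call $(v,Z)$ *admissible* if $v$ lies in a kept kernel, $Z\neq\emptyset$, and $\Phi_v\le h$ on $Z$. Let $\varphi_{v,Z}$ be the canonical potential of height $h$ for such a pair. By Lemmas 2.3(c) and 2.2(b),
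$$\operatorname{val}(\operatorname{top}_t\varphi_{v,Z})\ge\sigma t\qquad(0\le t\le h).\tag{3.1}$$

**Step 2: Each layer is small.** Put $\eta=h/(2L)$, and call $\{\varphi_{v,Z}>h-\eta\}$ the *peak* of $(v,Z)$. Define $\mathcal R_{i+1}\subseteq\mathcal R_i$ as follows. A kernel $R\in\mathcal R_i$ survives if, for every admissible $(v,Z)$ with $v\in R$, the peak contains an entire kernel of $\mathcal R_i$.

For each kernel in $\mathcal R_i\setminus\mathcal R_{i+1}$, choose an admissible pair $(v,Z)$ that witnesses its failure. Give $v$ the weight $1/\beta$ and the potential $\operatorname{top}_\eta\varphi_{v,Z}$, whose support is the peak. All other vertices get weight zero.

A subset $X$ of one of these peaks contains no entire kernel of $\mathcal R_i$. It therefore splits the kernel of every weighted vertex in $X$. These kernels lie in disjoint intervals, so (F3) gives $|\partial X|\ge\Lambda\omega(X)$.

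The Packing Lemma applies with $m=N$. Together with (3.1), it gives
$$|\mathcal R_i\setminus\mathcal R_{i+1}|\cdot\frac{\sigma\eta}{2\beta}=O(\ell)\,c(K).$$
Hence $|\mathcal R_i\setminus\mathcal R_{i+1}|\,\tau=O(\ell^4)c(K)$.

**Step 3: There are few layers.** We prove the following by induction on $i\le L$. If $(v,Z)$ is admissible, $v$ lies in a kernel of $\mathcal R_i$, and $|Z|\le L+1-i$, then
$$|\{\varphi_{v,Z}\ge h-i\eta\}|\ge2^i.\tag{3.2}$$
For $i=0$, the set contains $v$.

Now let $(v,Z)$ satisfy the hypotheses for $i+1\le L$. Its peak contains a kernel $R\in\mathcal R_i$. By disjointness, at most $|Z|\le L$ members $u$ of $R$ have $\Phi_u>h$ somewhere on $Z$. Choose two other members $u$ and $u'$. Both $(u,Z+u')$ and $(u',Z+u)$ are admissible, and induction gives two sets
$$\{\varphi_{u,Z+u'}\ge h-i\eta\}\quad\text{and}\quad\{\varphi_{u',Z+u}\ge h-i\eta\},$$
each of size at least $2^i$. They are disjoint by Lemma 2.3(a), because $i\eta<h/2$. Since $u$ and $u'$ lie in the peak, Lemma 2.3(b) places both sets inside $\{\varphi_{v,Z}\ge h-(i+1)\eta\}$. This proves (3.2).

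Any two members $v,u$ of a kept kernel give an admissible pair $(v,\{u\})$. Since $2^L>N$, it follows that $\mathcal R_L=\emptyset$. Summing Step 2 over $L$ layers, and accounting for the kernels discarded in Step 1, proves the lemma. ∎

### 3.2 Merging Intervals

We maintain a partition of the order into intervals, called *clusters*. Each cluster $C$ has a nonempty portal set $P(C)\subseteq C$ with $|P(C)|<b$. Initially each vertex is a cluster and is its own portal.

In each round, pair up consecutive clusters, leaving at most one unpaired. If there are $p$ pairs, put $\tau=2\Gamma c(K)/p$. Process each pair as follows.

1. Let $R$ be the union of its two portal sets.
2. While $|R|\ge b$ and some $v\in R$ has $\kappa(v,R-v)\le\tau$, record a cheapest flow from $v$ to $R-v$ and delete $v$ from $R$.
3. If now $|R|<b$, merge the pair into a cluster with portal set $R$. Otherwise undo these steps and keep both clusters.

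**Lemma 3.2.** *One cluster remains after at most $4\log N$ rounds. The recorded flows have total cost $O(\ell^9)c(K)$.*

*Proof.* The final set $R$ of a failed pair satisfies the hypothesis of Lemma 3.1. Hence at most $p/2$ pairs fail, and the number of clusters falls by at least a sixth. Each successful pair records fewer than $b$ flows, so a round costs at most $pb\tau=2b\Gamma c(K)$. ∎

### 3.3 Two Portals Suffice

To obtain constant depth, we must reduce the number of portals on which a single vertex depends.

**Lemma 3.3.** *Let $P\subseteq C$ be nonempty, and suppose that every vertex of $C\setminus P$ has Λ edge-disjoint paths to $P$ in a graph $H$. There is a set $P^+\subseteq C$ with $|P^+|\le2|P|$ such that every vertex of $C\setminus P^+$ has Λ edge-disjoint paths in $H$ to a set of at most two vertices of $P^+$.*

*Proof.* Take a Gomory–Hu tree of $H$ for the terminal set $C$ [11], and contract its edges of weight at least Λ. The resulting nodes are the classes of mutually Λ-edge-connected terminals. Every leaf class meets $P$.

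Mark the classes that meet $P$ or have degree at least three. Let $P^+$ contain one vertex from each marked class, so that $|P^+|\le2|P|$. The claim is immediate for the vertices of marked classes.

Any other $v\in C$ lies on a path of unmarked classes between two marked classes, represented by $a$ and $a'$. Let $X$ be the side containing $a$ of the cut associated with the first edge of this path. Define $X'$ in the same way for $a'$. Then $P\subseteq X\cup X'$ and $v\notin X\cup X'$.

Suppose that a set $W$ contains $v$, avoids $a$ and $a'$, and has $|\partial W|<\Lambda$. Then $W$ avoids the whole class of $a$. The set $X$ is a minimum cut between some member of that class and a terminal outside $X$, so $|\partial(X\setminus W)|\ge|\partial X|$. The inequality
$$|\partial(W\setminus X)|+|\partial(X\setminus W)|\le|\partial W|+|\partial X|$$
then gives $|\partial(W\setminus X)|<\Lambda$. Repeating the argument with $X'$ separates $v$ from $P$ by fewer than Λ edges, a contradiction. ∎

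**Theorem 3.1. (Plan Theorem)** *Let $T\ni r$ be a set of $N$ terminals that are pairwise Λ-edge-connected in a graph $H$, and let $\ell=\log(2N\Lambda)$. There are plans with label set $T$ that have:*

*(a) depth $O(\ell^3)$ and cost $O(\ell^9)c(H)$;*

*(b) for any integer $k\ge1$, depth less than $2^{k+1}$ and cost at most $N^{4/k}\ell^{O(2^k)}c(H)$.*

*Proof.* Assume $N\ge2$ and apply Lemma 2.1 with $g=1$. Halving a flow of value $2\Lambda$ in $K$ gives a unit-capacity flow of value Λ in $H$ of no greater cost. We may therefore work in $K$, with $2\Lambda$ in place of Λ. The case $c(K)=0$ is trivial. Otherwise, run the merging process.

(a) Below the root, put a path labeled by the portals of the final cluster. Then undo the merges recursively. For each merge, append its deleted vertices in reverse order of deletion, and continue from the end of this path for both of the merged clusters.

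Each deleted vertex now has all the targets of its recorded flow among its ancestors. Each final portal costs at most $c(K)$. Lemma 3.2 bounds the total cost, and the depth is $O(b\log N)$.

(b) Divide the rounds into $k$ nearly equal runs. The clusters present after run $t$ form *level $t$*. Level 0 consists of the singletons, and level $k$ consists of one cluster. Each cluster contains at most $2N^{4/k}$ clusters of the preceding level.

For a cluster $C$, let $H_C$ be the union of the flows recorded in all the merges that formed it. On each level, $\sum_Cc(H_C)=O(\ell^9)c(K)$. By Observation 2.1, Lemma 3.3 applies to $C$, $P(C)$ and $H_C$. It gives a set $P^+(C)$ of size at most $2b$, and assigns each vertex of $C$ at most two targets in that set. A vertex of $P^+(C)$ is its own target.

For every level-$t$ cluster $C$ and every nonempty $Q\subseteq P^+(C)$ with $|Q|\le2^t$, create a path labeled by the vertices of $Q$.

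- If $t=k$, hang this path below the root. Each of its nodes costs at most $c(K)$.
- Otherwise, let $C'\supseteq C$ be the cluster on level $t+1$, and let $Q'\subseteq P^+(C')$ be the set of targets of $Q$. Hang the path below the last node of the path for $(C',Q')$. Each of its nodes costs at most $c(H_{C'})$.

Every terminal appears on level 0, and the depth is at most $\sum_{t\le k}2^t$. Each cluster has at most $(2b)^{2^k}$ paths, each with at most $2^k$ nodes. Summing over the clusters gives the stated cost. ∎

## 4 Cutting a Network into Small Pieces

We next show that a very weak connection from each terminal to the root makes the problem local. Let $K$ be Λ-regular and Λ-edge-connected on $T\cup\{r\}$, where $r\notin T$. Form $K^+$ by adding one zero-cost *leak edge* from each vertex of $T$ to $r$. In this section, $\kappa(w)$ means $\kappa(w,\{r\})$ in $K^+$.

Among all partitions of $T$ into *pieces* of size at most $2\Lambda$, fix one with the fewest edges between different pieces. Call these edges *crossing*. Let $\mu(w)$ be the number of crossing edges at $w$.

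**Lemma 4.1.** $\sum_{w\in T}\mu(w)\kappa(w)/\Lambda=O(\log^3\Lambda)\,c(K)$.

*Proof.* Let $X\subseteq T$ have size at most $2\Lambda$. Making $X$ a new piece would eliminate the crossing edges inside $X$ and create at most $|\partial X|$ new ones. So at most $|\partial X|$ crossing edges lie inside $X$, and $\mu(X)\le3|\partial X|$. With $\omega=\mu/(3\Lambda)$, this reads $|\partial X|\ge\Lambda\omega(X)$.

For each $w$ with $\kappa(w)>0$, apply Lemma 2.2(a). Write the resulting height as $4h_w$ and the slope as $\sigma_w\ge1$, so that
$$\kappa(w)=O(\log\Lambda)\,\sigma_wh_w.$$
The canonical potential $\Phi_w$ at this height has nonnegative value. The leak edges alone contribute $\sum_u\Phi_w(u)$ to its excess, so this sum is at most $4\Lambda h_w$. Therefore $\varphi_w=\operatorname{top}_{2h_w}\Phi_w$ is supported on at most $2\Lambda$ vertices of $T$, which meet at most $4\Lambda^2$ edges.

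We treat each height separately, using costs that discard the irrelevant scales. For a power of two $h$, let
$$c_h(e)=\begin{cases}0&\text{if }c(e)<h/(8\Lambda^2),\\ \min(c(e),2h)&\text{otherwise.}\end{cases}$$
If $h_w=h$, passing from $c$ to $c_h$ increases the excess of $\varphi_w$, and that of its top half, by at most $h/2$. By Lemma 2.2(b), the value of $\varphi_w$ remains nonnegative, and the value of its top half remains at least $\sigma_wh/2$.

Apply the Packing Lemma in $K^+$ with costs $c_h$ and $m=4\Lambda$. It gives
$$\sum_{w:\,h_w=h}\omega(w)\,\sigma_wh=O(\log\Lambda)\,c_h(K).$$
Finally, $\sum_hc_h(e)=O(\log\Lambda)c(e)$ for every edge, where $h$ ranges over the powers of two. ∎

**Theorem 4.1.** *There are subgraphs $K_A\subseteq K^+$, one for each piece $A$, such that $K_A$ Λ-edge-connects $A\cup\{r\}$ and $\sum_Ac(K_A)=O(\log^3\Lambda)c(K)$.*

*Proof.* For each $w\in T$, let $J_w$ be the edge set of Λ edge-disjoint $w$–$r$ paths in $K^+$ of total cost $\kappa(w)$.

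Define a vector $x^A$ as follows. Start with value 1 on every edge of $K$ that meets $A$. For each crossing edge $aw$ with $a\in A$, add $2/\Lambda$ on the edges of $J_w$. Then cap all values at 1. By Lemma 4.1, the total cost of these vectors is $O(\log^3\Lambda)c(K)$. By (F1), it suffices to check the cuts.

Let $X$ meet $A$ and avoid $r$. At least Λ edges of $K$ leave $X\cap A$. Suppose that $t$ of them end in $X\setminus A$, at vertices $w_1,\dots,w_t$ listed with repetition. The others contribute at least $\Lambda-t$ to $x^A(\partial X)$.

If $t\ge\Lambda/2$, then $x^A$ dominates the average of the indicator vectors of $J_{w_1},\dots,J_{w_t}$. Hence $x^A(\partial X)\ge\Lambda$.

Now let $t<\Lambda/2$. Each $J_{w_i}$ has at least Λ edges leaving $X\setminus A$, and at most $t$ of them enter $X\cap A$. So it has at least $\Lambda/2$ edges from $X\setminus A$ to the complement of $X$. None of these edges has been counted yet. The $t$ flows have total weight $2t/\Lambda<1$, so capping does not reduce their contribution, which is at least $t$. Again $x^A(\partial X)\ge\Lambda$. ∎

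## 5 λ-Edge-Connected Facility Location

### 5.1 The LP Relaxation

Guess a facility $r$ that is open in an optimal solution. The variable $x_e$ buys edge $e$, the variable $o_v$ opens $v$, and $z_{jv}$ assigns client $j$ to $v$. All of these lie in $[0,1]$. For each client $j$ and each $v\ne r$, we also require a flow of value $\lambda z_{jv}$ from $v$ to $r$, whose load on $e$ we denote by $g^{jv}_e$. The relaxation is
$$\min\ \sum_vf(v)o_v+M\,c(x)+\sum_{j,v}d_j\operatorname{dist}(j,v)z_{jv}$$
subject to
$$o_r=1,\qquad\sum_vz_{jv}=1,\qquad z_{jv}\le o_v,\qquad g_e^{jv}\le z_{jv},\qquad\sum_vg_e^{jv}\le x_e.$$
Write $z_j(X)=\sum_{v\in X}z_{jv}$. If $r\notin X$ and $F$ is a set of fewer than λ edges, the constraints imply
$$x(\partial X\setminus F)\ge(\lambda-|F|)\,z_j(X).\tag{5.1}$$

### 5.2 Rounding or Cutting

Given a feasible point, we either round it or find a violated inequality that holds for all integral solutions. The procedure has two parameters, a depth $D$ and a ratio α, which we fix in Lemma 5.3.

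**Stage I. Filtering.** Put $R_j=4\sum_v\operatorname{dist}(j,v)z_{jv}$. Scan the clients in nondecreasing order of $R_j$. Make $j$ a *center* if its distance from $r$ and from every earlier center exceeds $4R_j$. For each center $i$, define its ball and its candidates by
$$B_i=\{v:\operatorname{dist}(i,v)\le R_i\},\qquad C_i=\Big\{v\in B_i:\ z_{iv}>0,\ \ f(v)\le4\sum_{u\in B_i}f(u)z_{iu}\Big\}.$$

**Stage II. Covering the balls.** A *leaky flow* from $v$ to $Z$ is a fractional packing of paths from $v$, with total value λ and unit edge capacities. Each path ends in $Z$ or is *absorbed* at a vertex of some ball. Each ball may absorb at most $1/(2\lambda)$ in total. A cheapest leaky flow can be found by one minimum-cost flow computation. The *leaky cost* of a plan is defined as in Definition 2.1, using leaky flows.

Build the tree of all sequences of at most $D$ vertices from $\{r\}\cup\bigcup_iC_i$. Appending $v$ to a sequence costs as much as the cheapest leaky flow from $v$ to $r$ and the earlier entries. Rooted subtrees of this tree are plans. Conversely, every plan of depth at most $D$ on these labels maps to a subtree of no greater cost.

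A plan *covers* center $i$ if one of its labels lies in $C_i$. Using (F4), repeatedly choose a plan that approximately minimizes the leaky cost per newly covered center. Divide its cost equally among those centers. Continue until all centers are covered, and let $p_i$ be the amount charged to center $i$.

**Stage III. Testing the prices.** If the point violates
$$\sum_ip_i\,z_i(C_i)\le\alpha\,c(x),\tag{5.2}$$
return this inequality, with the $p_i$ and $C_i$ treated as constants. Otherwise, open $r$ and one label of the chosen plans from each $C_i$, and connect them using Lemma 5.2 below.

### 5.3 Analysis of the Rounding

**Lemma 5.1.** *The balls of radius $2R_i$ around the centers are disjoint and avoid $r$. Moreover,*
$$z_i(B_i)\ge\tfrac34,\qquad z_i(C_i)\ge\tfrac12,\qquad\lambda\sum_iR_i\le4c(x).$$
*Opening $r$ and any one vertex from each $C_i$ incurs opening and assignment costs within a constant factor of those of the LP point.*

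*Proof.* Disjointness follows from the selection rule. The two bounds on $z_i$ follow from Markov's inequality.

By (5.1), every ball around $i$ with radius between $R_i$ and $2R_i$ has $x$-boundary at least $3\lambda/4$. Integrate over these radii and sum over $i$. An edge $e$ contributes at most $c(e)x_e$ for each of at most two centers. This bounds $\lambda\sum_iR_i$.

The opening cost is at most $4\sum_vf(v)o_v$. Every client $j$ is within $4R_j$ of $r$ or of a center $i$ with $R_i\le R_j$. It is therefore within $5R_j$ of an open facility. ∎

In particular, each $C_i$ is nonempty. Every candidate has $z_{iv}>0$ and hence λ edge-disjoint paths to $r$, so Stage II terminates.

**Lemma 5.2.** *The labels of the plans chosen in Stage II can be λ-edge-connected to $r$ in $G$, in polynomial time, at cost $O(c(x)+\sum_ip_i)$.*

*Proof.* Consider the leaky flow of a node with label $v\ne r$. Whenever one of its paths is absorbed in a ball $B_i$ that does not contain $v$, extend it to the center $i$ along a shortest path. The extension stays in $B_i$ and has length at most $R_i$. The original path has length at least $R_i$ by Lemma 5.1, so extending at most doubles the cost.

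Let $y$ be the sum of the following edge vectors:

- the vector $x$;
- the loads of all the extended flows;
- for every center $i$ and every $u\in B_i$, the amount $\lambda z_{iu}$ on a shortest $i$–$u$ path.

Then $c(y)\le5c(x)+2\sum_ip_i$.

Let $X$ contain a label but not $r$, and let $F\subseteq\partial X$ have $|F|<\lambda$. We claim that
$$y(\partial X\setminus F)\ge(\lambda-|F|)/2.\tag{5.3}$$
Call a ball *damaged* if it contains both ends of an edge of $F$. There are at most $|F|$ damaged balls.

Suppose first that $X$ contains the center $i$ of an undamaged ball. By (5.1), the vector $x$ contributes at least $(\lambda-|F|)z_i(B_i\cap X)$. The shortest paths from $i$ avoid $F$ and contribute at least $\lambda z_i(B_i\setminus X)$. Since $z_i(B_i)\ge3/4$, this proves (5.3).

Otherwise, choose a node whose label $v$ lies in $X$ and whose proper ancestors all have labels outside $X$. At most $|F|$ units of its leaky flow use an edge of $F$. At most $(|F|+1)/(2\lambda)\le1/2$ units are absorbed in damaged balls or in the ball of $v$. After extension, all the remaining flow avoids $F$ and ends outside $X$. Its value is at least $\lambda-|F|-1/2$, which again proves (5.3).

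Now consider $\min(2y,1)$, and let $F$ be the set of edges of $\partial X$ on which it equals 1. Either $|F|\ge\lambda$ or (5.3) applies. In both cases the cut has value at least λ, so (F1) completes the proof. ∎

**Lemma 5.3.** *Inequality (5.2) holds for every integral solution that opens $r$, under either of the following choices:*

*(a) suitable $D=O(\log^3\lambda)$ and $\alpha=O(\log^{16}\lambda)$;*

*(b) for any fixed integer $k\ge1$, $D=2^{k+1}$ and a suitable $\alpha=O_k(\lambda^{9/k})$.*

*Proof.* Fix an integral solution with core $H$. For each center $i$ that it assigns to a facility in $C_i$, let $t_i$ be that facility. These facilities are distinct; call their set $T$. We must show that $\sum_{t_i\in T}p_i\le\alpha c(H)$, and we may assume $T\ne\emptyset$.

Apply Lemma 2.1 to $T\cup\{r\}$ with $g=\lambda$. This gives a regular graph $K$ whose degree and connectivity equal $\Lambda=2\lambda^2$. Theorem 4.1 divides $T$ into pieces $A$ of size at most $4\lambda^2$. Apply Theorem 3.1 to each $K_A$ with terminals $A\cup\{r\}$. We obtain plans $\Pi_A$ of depth at most $D$ and total cost at most $\gamma c(H)$, where
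$$\gamma=O(\log^{12}\lambda)\ \text{ in case (a)},\qquad\gamma=\lambda^{8/k}(\log2\lambda)^{O(2^k)}\ \text{ in case (b)}.$$

Take any flow of these plans and scale it by $1/(2\lambda)$. Replace each edge of $K$ by its walk in $H$. If a path uses the leak edge at $t_i$, let it be absorbed at $t_i$ instead. Each edge of $H$ then has load at most 1, and each ball absorbs at most $1/(2\lambda)$. The result is a leaky flow of no greater cost. So the plans $\Pi_A$ have total leaky cost at most $\gamma c(H)$.

Suppose that, at some step of Stage II, exactly $s\ge1$ of the centers with $t_i\in A$ are uncovered. The plan $\Pi_A$ is available, so the price charged at that step is at most $O(D)\operatorname{cost}(\Pi_A)/s$. Summing the harmonic series gives
$$\sum_{t_i\in A}p_i=O(D\log\lambda)\operatorname{cost}(\Pi_A).$$
Summing over the pieces shows that $\alpha=O(D\gamma\log\lambda)$ suffices. ∎

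**Theorem 5.1. (λ-CFL Theorem)** *For every $\lambda\ge2$, λ-CFL on general undirected graphs has a deterministic $O(\log^{16}\lambda)$-approximation that runs in time $n^{O(\log^6\lambda)}$. For every fixed $\varepsilon>0$, it has a deterministic $O(\lambda^\varepsilon)$-approximation that runs in polynomial time.*

*Proof.* Guess $r$ and a bound $U$ with $\mathrm{Opt}\le U\le2\,\mathrm{Opt}$. Polynomially many guesses suffice. Run the ellipsoid method [12] on the relaxation, with the added constraint that the objective is at most $U$. At each point that satisfies these constraints, run Stages I–III.

The coefficients of the returned inequalities are sums of flow costs divided by integers. Their encoding lengths are therefore bounded independently of the current point. By Lemma 5.3, these inequalities never cut off the optimal integral solution, so the method cannot conclude that the system is infeasible. After polynomially many calls, some point must therefore satisfy (5.2).

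At that point $\sum_ip_i\le2\alpha c(x)$, because $z_i(C_i)\ge1/2$. Lemmas 5.1 and 5.2 then give a solution of cost $O(\alpha)U$.

The tree of Stage II has size $n^{O(D)}$, so each call takes time $n^{O(D^2)}$. Use choice (a) of Lemma 5.3 for the first statement. Use choice (b) with $k=\lceil9/\varepsilon\rceil$ for the second. ∎

## 6 Hardness

In the group Steiner problem on trees, we are given a rooted tree with edge costs and $q$ groups of nodes. We seek a cheapest rooted subtree that reaches every group. For every fixed $\varepsilon>0$, Halperin and Krauthgamer [16] rule out a $\log^{2-\varepsilon}q$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$. Their reduction rules out quasi-polynomial-time algorithms under the same assumption.

**Theorem 6.1.** *Fix $\varepsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{ZTIME}(n^{\mathrm{polylog}\,n})$, λ-CFL with λ part of the input has no quasi-polynomial-time $\log^{2-\varepsilon}\lambda$-approximation.*

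*Proof.* Take a group Steiner instance on a tree $\mathcal T$ with root $r$. By adding pendant edges and slightly raising zero costs, we may assume that the groups are disjoint sets of leaves and that all costs are positive.

Put $\lambda=4q$ and $M=1$, and make all opening costs zero. Replace each tree edge $e$ by λ parallel edges, each of cost $c(e)/\lambda$. For each group, add a zero-cost path through its leaves in depth-first order. Place a client at $r$ and a client at one leaf of each group. Give the clients weights so large that any positive assignment distance costs more than $c(\mathcal T)$.

A feasible subtree yields a λ-CFL solution of the same cost: buy all copies of its edges, and open $r$ and one reached leaf from each group.

Conversely, take a λ-CFL solution of cost $W$. If $W>c(\mathcal T)$, return the whole tree. Otherwise all assignment distances are zero, so the solution opens $r$ and a leaf from every group.

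Let $e$ be a tree edge with an open facility below it. The leaves below $e$ are consecutive in depth-first order, so each group path crosses the corresponding cut at most twice. The solution must therefore buy at least $\lambda-2q=\lambda/2$ copies of $e$. These edges $e$ form a feasible subtree of cost at most $2W$.

The reduction preserves approximation ratios up to a constant factor, and the theorem follows from [16]. ∎
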